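# Deficit Round-Robin with Token-Bucket Flows: How Far the Network Calculus Delay Bounds Are from the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-known delay bounds for Deficit Round-Robin (DRR) with constrained interfering traffic come from an iterative method of Tabatabaee and Le Boudec. We determine how far these bounds can be from the true worst-case delay, for one rate-latency server and token-bucket flows of total load $\rho<1$. In the limit of small packets, the iteration, started from the traffic-independent curves, has worst-case ratio exactly $1/(1-2\rho)$ for $\rho<1/2$. The ratio is unbounded for $\rho\ge 1/2$; with $n$ flows, the threshold is $n/(2n-2)$. We also give a closed-form strict service curve that dominates the limit of this iteration up to a packet-size term, and whose ratio is at most $1/(1-\rho)$ at every load. For $\rho\le 1/2$, no bound that ignores the cyclic order of the queues has a better ratio. With arbitrary packet sizes, both guarantees lose at most a factor 4. Lastly, for a constant-rate server, small packets, and a flow whose rate is within its share, the incorrect bound of Soni et al. is too small by a worst-case factor of exactly $1/(2\sqrt{1-\rho}-(1-\rho))$.

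## 1 Introduction

Deficit Round-Robin (DRR) [1] shares a link or a processor among several queues by visiting them in a cycle and granting each a quantum of service per visit. Time-sensitive systems that use DRR need proven bounds on delay. Network calculus obtains them by combining an arrival curve for the flow of interest with a strict service curve offered to that flow.

Boyer et al. [2] gave a strict service curve that holds whatever the other flows send. Soni et al. [3] subtracted a correction term from the resulting delay bound, in order to exploit arrival curves of the interfering flows. Bouillard [4] exploited the same information rigorously. Tabatabaee and Le Boudec [5] refuted the correction term with a trajectory that exceeds the corrected bound by about 6%. They also found the largest strict service curve for unconstrained interfering traffic, and an iterative method that refines it when arrival curves are known. This method is the single-server component of the network analysis in [6]. Related curves for Weighted Round-Robin appear in [7].

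The tightness theorem of [5] covers only unconstrained interfering traffic. To our knowledge, no approximation guarantee has been published for the iterative method, so it was not known how much room it leaves for improvement. We answer this question for one rate-latency server and token-bucket flows with total load $\rho<1$.

Our first contribution is a closed-form strict service curve (Theorem 1). It needs neither an iteration nor an enumeration of subsets of flows. Up to a shift proportional to the packet sizes, it dominates the limit of the iteration (Theorem 2).

Our second contribution is a lower bound on the true worst-case delay, valid for all quanta, bursts and rates. For small packets, it shows that the new delay bound is within a factor $1/(1-\rho)$ of the truth (Theorem 3). For $\rho\le1/2$, this factor is optimal among bounds that, like those of [2]–[5], do not use the cyclic order of the queues (Theorem 4).

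Our third contribution is the exact worst-case ratio of the iterative method. For small packets it is $1/(1-2\rho)$ below half load, and it is unbounded from half load on (Theorems 5 and 6). We also characterize the rate vectors for which the ratio is bounded. Throughout, the iteration starts from the traffic-independent curves of [5].

Our last contribution is the exact worst-case error of the bound of Soni et al., again for small packets (Theorem 7). The true delay can exceed it by 9% at load 0.5 and by 87% at load 0.9, and the factor diverges as the load tends to 1.

The new curve comes from a bound on the duration of $k$ consecutive rounds. Cycle-time arguments are classical for polling systems with token-bucket inputs [8], [9] and for the timed-token protocol [10]. Our equation for this duration has the form of the all-greedy computation of Parekh and Gallager for Generalized Processor Sharing [11]. The deficit inequalities we use are from [2], and the use of the pseudo-inverse follows [5].

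Section 2 fixes the model and recalls the existing bounds. Section 3 presents the new curve, and Section 4 bounds how far it can be improved. Sections 5 and 6 treat the iterative method and the bound of Soni et al. Section 7 gives numerical examples. The proofs are in the Appendix.

## 2 Background

### 2.1 Network Calculus Background

We follow [12] and write $[x]^+=\max(x,0)$. A flow has the token-bucket arrival curve $\alpha(t)=b+rt$ if at most $\alpha(t)$ data arrives in any closed interval of length $t$. A non-decreasing function $f$ is a *strict service curve* for a flow if the flow is served at least $f(t-s)$ in every interval $(s,t]$ in which it is backlogged. Its delay is then at most the horizontal deviation $h(\alpha,f)$, and its output has arrival curve $(\alpha\oslash f)(t)=\sup_{s\ge0}\{\alpha(t+s)-f(s)\}$.

The lower pseudo-inverse of $\psi$ is $\psi^\downarrow(y)=\inf\{x\ge0:\psi(x)\ge y\}$. If $\psi$ is increasing and right-continuous, then $\psi^\downarrow(y)\le x$ if and only if $y\le\psi(x)$.

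We call $\tau$ the *time function* of $f$ if $f(t)\le x\iff t\le\tau(x)$ for all $t,x\ge0$. For $r>0$, the definitions then give

$$h(\alpha,f)=\sup_{u\ge0}\{\tau(\alpha(u))-u\},\tag{1}$$

$$(\alpha\oslash f)(t)=\sigma+rt,\qquad \sigma=b+\sup_{x\ge0}\{r\tau(x)-x\}.\tag{2}$$

We often use the following fact. A non-decreasing, $\rho$-Lipschitz map $F:\mathbb R^+\to\mathbb R^+$ with $\rho<1$ has a unique fixed point $t^*$, and $F(t)-t$ has the sign of $t^*-t$. Moreover, for $a\ge0$,

$$F(t)\le t+a\ \Longrightarrow\ t^*\le t+\frac a{1-\rho}.\tag{3}$$

### 2.2 Deficit Round-Robin

We use the scheduler of [5]. It visits $n\ge2$ FIFO queues in a fixed cyclic order. A visit to a non-empty queue $j$ adds the quantum $Q_j$ to its deficit. It then sends packets, subtracting their sizes from the deficit, until the queue is empty or the head packet exceeds the deficit. If the queue is empty, the deficit is reset to zero. A visit to an empty queue takes no time. When all queues are empty, the scheduler pauses at an arbitrary position of the cycle.

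The following assumptions hold throughout.

- The aggregate of all flows receives a rate-latency strict service curve. We choose units in which its rate is 1, so that $\beta(t)=[t-T]^+$.
- Flow $j$ has arrival curve $\alpha_j(t)=b_j+r_jt$ with $r_j>0$. The *load* $\rho=\sum_jr_j$ is less than 1.
- Packets of flow $j$ have arbitrary sizes in $(0,l_j]$, with $l_j\le\min(b_j,Q_j)$. We thus neglect the one-bit granularity $\epsilon$ of [5] and take $l_j$ as the bound on the residual deficit.
- Finitely many packets arrive in any finite time, and outputs are continuous.

Let $L=\sum_jl_j$, $B=\sum_jb_j$ and $Q_{\rm tot}=\sum_jQ_j$. A busy period of the aggregate lasts at most $(T+B)/(1-\rho)$. Between visits, the deficit of flow $j$ lies in $[0,l_j]$, which gives two inequalities [2]:

- **(D1)** Any $k$ consecutive visits to queue $j$ send at most $kQ_j+l_j$.
- **(D2)** If each of them leaves the queue non-empty, they send at least $kQ_j-l_j$.

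The *worst-case delay* $W_i$ is the supremum of the packet delays of flow $i$ over all trajectories. Our guarantees are stated in terms of

$$\overline W_i=\min\Big(W_i+L+\frac{l_i}{r_i},\ 4W_i\Big).$$

By *small packets* we mean the limit in which all $l_j\to0$ and the other parameters are fixed. Since $W_i\ge b_i$, we have $\overline W_i/W_i\to1$ in this limit.

### 2.3 Iterative Method of Tabatabaee and Le Boudec

Let $N_i=\{1,\dots,n\}\setminus\{i\}$. For $J\subseteq N_i$, define

$$k_i(x)=\Big\lfloor\frac{x+l_i}{Q_i}\Big\rfloor+1,\qquad \phi_{i,j}(x)=k_i(x)Q_j+l_j,\qquad \psi_i^J(x)=x+\sum_{j\in J}\phi_{i,j}(x).$$

By [5, Theorems 1 and 5], the following functions form a non-decreasing sequence of strict service curves for flow $i$:

$$\beta_i^0=(\psi_i^{N_i})^\downarrow\circ\beta,\qquad \beta_i^m=\max_{J\subseteq N_i}(\psi_i^J)^\downarrow\circ\Big[\beta-\sum_{j\in N_i\setminus J}\alpha_j\oslash\beta_j^{m-1}\Big]^+_\uparrow.\tag{4}$$

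Here $[\cdot]^+_\uparrow$ is the non-negative, non-decreasing closure. We write $\beta_i^\infty=\sup_m\beta_i^m$ and $D_i^{\rm it}=h(\alpha_i,\beta_i^\infty)$.

### 2.4 Correction Term of Soni et al.

Assume $T=0$ and $r_i\le Q_i/Q_{\rm tot}$, and let $z=(b_i+l_i)/Q_i$. The bounds of [2] and [3], as restated in [5, Section 2], are

$$D_i^{\rm Boyer}=b_i+\sum_{j\ne i}\big((1+z)Q_j+l_j\big),$$

$$D_i^{\rm Soni}=D_i^{\rm Boyer}-\sum_{j\ne i}\big[S_j(D_i^{\rm Boyer})-\alpha_j(D_i^{\rm Boyer})\big]^+,$$

where

$$S_j(t)=(Q_j+l_j)1_{t\ge h_i}+Q_j\Big(1+\Big\lfloor\frac{t-H_i}{Q_{\rm tot}}\Big\rfloor\Big)1_{t\ge H_i},$$

with $h_i=\sum_{j\ne i}(Q_j+l_j)$ and $H_i=h_i+Q_{\rm tot}-l_i$. As $D_i^{\rm Boyer}-H_i=(z-1)Q_{\rm tot}$, we have $S_j(D_i^{\rm Boyer})=\phi_{i,j}(b_i)$. With $\zeta=z-\lfloor z\rfloor$, it follows that

$$D_i^{\rm Soni}=b_i+\zeta(Q_{\rm tot}-Q_i)+\sum_{j\ne i}\min\big(\phi_{i,j}(b_i),\ \alpha_j(D_i^{\rm Boyer})\big).\tag{5}$$

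## 3 A Closed-Form DRR Strict Service Curve

For an integer $k\ge1$, let $M_k$ be the fixed point of

$$F_k(t)=T+L+\sum_{j=1}^n\min\big(kQ_j,\alpha_j(t)\big),$$

and let $I_j(k)=l_j+\min(kQ_j,\alpha_j(M_k))$. Thus $M_k=T+\sum_jI_j(k)$. Explicitly,

$$M_k=\min_{S\subseteq\{1,\dots,n\}}\frac{T+L+\sum_{j\in S}b_j+k\sum_{j\notin S}Q_j}{1-\sum_{j\in S}r_j}.$$

The minimum is attained by $S=\{j:(kQ_j-b_j)/r_j>M_k\}$. Sorting these $n$ ratios therefore gives $M_k$ in $O(n\log n)$ operations.

**Theorem 1 (Closed-Form Strict Service Curve).** *Within a busy period, any $nk$ consecutive visits last at most $M_k$ and send at most $I_j(k)$ data of flow $j$. Furthermore, flow $i$ is offered the strict service curve $\hat\beta_i=\hat\psi_i^\downarrow\circ\beta$, where*

$$\hat\psi_i(x)=x+\sum_{j\ne i}I_j\big(k_i(x)\big).$$

The proof is in Appendix A.2. By (1), the resulting delay bound is

$$\hat D_i=h(\alpha_i,\hat\beta_i)=T+\sup_{u\ge0}\{\hat\psi_i(\alpha_i(u))-u\}.$$

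Like (5), the new curve uses the *input* arrival curves of the interfering flows. It evaluates them, however, on whole rounds, which include the visits to the flow of interest. Such a visit is precisely where the interfering backlog builds up in the counter-example of [5].

**Theorem 2 (Comparison with the Iterative Method).** *For every flow $i$ and all $t\ge0$,*

$$\hat\beta_i\Big(t+\frac L{1-\rho}\Big)\ge\beta_i^\infty(t).$$

*In particular, $\hat D_i\le D_i^{\rm it}+L/(1-\rho)$.*

The proof is in Appendix A.3.

## 4 How Far the New Bound Can Be Improved

The next result bounds the worst-case delay from below. It allows any flow, including the flow of interest, to have a rate above its share $Q_j/Q_{\rm tot}$.

**Theorem 3 (Lower Bound on the Worst-Case Delay).** *For flow $i$, let*

$$u_k=\frac{[(k-1)Q_i-l_i-b_i]^+}{r_i},\qquad G_i=\sup_{k\ge1}\{M_k-u_k\}.$$

*Then*

$$W_i\le\hat D_i\le G_i\le\frac{\overline W_i}{1-\rho}.$$

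The proof is in Appendix A.4. Up to half load, a better factor requires knowledge of the order of the queues.

**Theorem 4 (Optimality among Order-Independent Bounds).** *Let $0<\rho\le1/2$ and $\kappa<1/(1-\rho)$. There is a system with three flows, load $\rho$, $T=0$ and arbitrarily small packets, in which $W_1$ under one cyclic order exceeds $\kappa$ times $W_1$ under the other. Hence every valid delay bound that does not depend on the cyclic order exceeds $\kappa W_1$ in some system of load $\rho$.*

The proof is in Appendix A.5.

## 5 The Iterative Method Has a Threshold at Half Load

The accuracy of the iterative method is governed by

$$\Lambda=\sum_{j=1}^n\frac{r_j}{1-\rho+2r_j}.$$

**Theorem 5 (Guarantee for the Iterative Method).** *For every flow $i$:*

1. *If $\rho<1/2$, then $D_i^{\rm it}\le\overline W_i/(1-2\rho)$.*
2. *If $\Lambda<1$, then $D_i^{\rm it}\le\overline W_i/\big((1-\Lambda)(1-\rho)^2\big)$.*

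The proof is in Appendix A.6. Both the constant in item 1 and the condition in item 2 are sharp.

**Theorem 6 (Tightness of the Guarantee).** *Let $T=0$.*

1. *Let $0<\rho<1/2$ and $\kappa<1/(1-2\rho)$, or let $\rho=1/2$ and $\kappa$ be arbitrary. There is a system of load $\rho$, with equal rates, equal quanta and arbitrarily small packets, in which $D_1^{\rm it}>\kappa W_1$.*
2. *Fix any rates with $\Lambda\ge1$, and any bursts, maximum packet sizes and cyclic order. For every flow $i$, $D_i^{\rm it}/W_i\to\infty$ as the smallest quantum tends to infinity.*

The proof is in Appendix A.7. The term $2\rho$ has a simple origin. The output burst of an interfering flow contains its arrivals during its own latency, which is about one round. Equation (4) adds its arrivals during the wait of the flow of interest, which is about another round. In Theorem 1, a single round is charged.

**Corollary 1 (Exact Threshold).** *For given rates, $D_i^{\rm it}/W_i$ is bounded over all other parameters if and only if $\Lambda<1$. For given $n$ and $\rho$, it is bounded over all systems if and only if $\rho<n/(2n-2)$.*

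The first statement combines the second items of Theorems 5 and 6. For the second, concavity gives $\Lambda\le\rho/(1-\rho+2\rho/n)$, with equality for equal rates. The threshold is $3/4$ for three flows and $4/7$ for eight.

The mapping (4) is monotone. Theorem 6 therefore also applies to the simple mapping and the convex full mapping of [5], started from $\beta_i^0$ or from smaller curves, because (4) dominates them. Likewise, Theorem 5 also applies when the iteration starts from the maximum of $\beta_i^0$ and Bouillard's curve. We do not prove Theorems 2 and 6 for that initialization, although [5] reports the same limit for both initializations in all its tests.

## 6 The Exact Error of the Correction Term of Soni et al.

**Theorem 7 (Worst-Case Optimism of the Bound of Soni et al.).** *Let $T=0$ and $r_i\le Q_i/Q_{\rm tot}$. Then*

$$W_i\le g(\rho)\,\big(D_i^{\rm Soni}+L\big),\qquad g(\rho)=\frac1{2\sqrt{1-\rho}-(1-\rho)}.$$

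*Conversely, let $0<\rho<1$ and $\kappa<g(\rho)$. There is a system with three flows, load $\rho$, arbitrarily small packets and $r_j<Q_j/Q_{\rm tot}$ for all $j$, in which $W_1>\kappa\,(D_1^{\rm Soni}+L)$.*

The proof is in Appendix A.8. At loads $0.3$, $0.5$, $0.9$ and $0.99$, the factor $g$ is about $1.03$, $1.09$, $1.88$ and $5.26$. The first part also gives a safe margin for single-server bounds already computed with (5).

## 7 Numerical Evaluation

### 7.1 Single Server at Low Load

We take the example of [4] and [5, Section 6.1]. The link rate is 5 Gb/s, $T=0$, and all quanta are 16 kb. The four classes have bursts $\{42.56,2160,3240,7200\}$ kb, rates $\{8.521,180,162,180\}$ Mb/s, and maximum packet sizes $\{3.04,12,12,12\}$ kb. The load is about $0.11$, and the closed form essentially reproduces the result of the iteration.

| Class | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Iterative method, as reported in [5] | 44.51 µs | 1.32 ms | 1.81 ms | 2.72 ms |
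| Theorem 1 | 44.51 µs | 1.319 ms | 1.815 ms | 2.725 ms |

### 7.2 Single Server above Half Load

Consider a 1 Gb/s link with $T=0$. It carries 100 small flows, each with $b_j=l_j=100$ bytes, rate 6 Mb/s and quantum $Q\ge1500$ bytes. It also carries one bulk flow with a burst of $10^6$ bytes, rate 100 Mb/s, and packet size and quantum of 1500 bytes. The load is $0.7$.

For a small flow, and in byte units, equation (8) of the Appendix gives

$$t_i(0)\ge3000+99\min\big(Q+100,\ 100+0.012\,t_i(0)\big).$$

As $99\times0.012>1$, the minimum equals $Q+100$. The iteration therefore returns $3100+99(Q+100)$, which is the delay bound for unconstrained interfering traffic. In contrast, $M_1=57500$ and $\hat D_i=57055$ for every such $Q$.

| $Q$ (bytes) | 1500 | 6000 | 15000 |
|---|---|---|---|
| Busy-period bound | 26.9 ms | 26.9 ms | 26.9 ms |
| Iterative method | 1.29 ms | 4.86 ms | 11.98 ms |
| Theorem 1 | 0.46 ms | 0.46 ms | 0.46 ms |

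## 8 Conclusion

For token-bucket flows with small packets at one rate-latency server, the iterated DRR delay bound can be improved by a factor of at most $1/(1-2\rho)$ below half load, and this factor is sharp. From half load on, the possible improvement is unbounded. A closed-form curve based on whole rounds has ratio at most $1/(1-\rho)$ at every load, which is optimal among order-independent bounds for $\rho\le1/2$. We have not determined the best order-independent ratio for $\rho>1/2$, nor treated other arrival curves.

## References

[1] M. Shreedhar and G. Varghese, "Efficient fair queuing using deficit round-robin," *IEEE/ACM Trans. Netw.*, vol. 4, pp. 375–385, 1996.

[2] M. Boyer, G. Stea, and W. M. Sofack, "Deficit round robin with network calculus," *VALUETOOLS*, pp. 138–147, 2012.

[3] A. Soni, X. Li, J.-L. Scharbarg, and C. Fraboul, "Optimizing network calculus for switched Ethernet network with deficit round robin," *IEEE RTSS*, pp. 300–311, 2018.

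[4] A. Bouillard, "Individual service curves for bandwidth-sharing policies using network calculus," *IEEE Netw. Lett.*, vol. 3, no. 2, pp. 80–83, 2021.

[5] S. M. Tabatabaee and J.-Y. Le Boudec, "Deficit round-robin: A second network calculus analysis," *IEEE/ACM Trans. Netw.*, vol. 30, no. 5, pp. 2216–2230, 2022. Numbering follows arXiv:2106.01034.

[6] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Worst-case delay analysis of time-sensitive networks with deficit round-robin," arXiv:2208.11400.

[7] V.-C. Constantin, P. Nikolaus, and J. Schmitt, "Original and erratum: Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic," arXiv:2202.08381.

[8] E. Altman and D. Kofman, "Bounds for performance measures of token rings," *IEEE/ACM Trans. Netw.*, vol. 4, 1996.

[9] E. Altman, S. Foss, E. Riehl, and S. Stidham, "Performance bounds and pathwise stability for generalized vacation and polling systems," *Oper. Res.*, vol. 46, no. 1, pp. 137–148, 1998.

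[10] S. Zhang, A. Burns, and T. H. Cheng, "Cycle-time properties of the timed token medium access control protocol," *IEEE Trans. Comput.*, pp. 1362–1367, 2002.

[11] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Trans. Netw.*, vol. 1, no. 3, 1993.

[12] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, LNCS 2050, Springer, 2001.

## Appendix A: Proofs

### A.1 Two Preliminary Lemmas

**Lemma 1.** *The sequence $M_k$ is non-decreasing and $M_k/k$ is non-increasing. In particular, $M_k\le kM_1$ and $M_{k+1}\le M_k+M_1$. For every integer $p\ge0$,*

$$I_j(k)\le I_j(k+p)\le I_j(k)+pQ_j.\tag{6}$$

*Proof.* For $k'\ge k$ we have $F_{k'}\ge F_k$ and $F_{k'}(k't/k)\le(k'/k)F_k(t)$. Taking $t=M_k$ gives $M_k\le M_{k'}\le k'M_k/k$, and the left inequality of (6) follows. The right inequality is clear if $\alpha_j(M_k)\ge kQ_j$. Otherwise, $r_j(M_{k+p}-M_k)\le p\,r_jM_k/k\le pQ_j$. ∎

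**Lemma 2.** *There is a finite vector $\sigma$ such that each $\beta_i^\infty$ has a time function $t_i$ satisfying*

$$t_i(x)=T+x+\sum_{j\ne i}\min\big(\phi_{i,j}(x),\ \sigma_j+r_jt_i(x)\big),\qquad \sigma_i=b_i+\sup_{x\ge0}\{r_it_i(x)-x\}.\tag{7}$$

*In particular, $\sigma_j\ge b_j+r_jt_j(0)$, and so*

$$t_i(0)\ge\sum_{j\ne i}\min\big(Q_j+l_j,\ b_j+r_jt_j(0)+r_jt_i(0)\big).\tag{8}$$

*Proof.* For $\sigma\in[0,\infty]^n$, let $t_i(x;\sigma)$ be the unique solution of the first equation in (7). It is non-decreasing in $\sigma$. Put $\sigma^{-1}=(\infty,\dots,\infty)$ and

$$\sigma_i^m=b_i+\sup_{x\ge0}\{r_it_i(x;\sigma^{m-1})-x\}.$$

We show by induction that $\beta_i^m$ has time function $t_i(\cdot\,;\sigma^{m-1})$. This is clear for $m=0$. For $m\ge1$, by (2) and (4), $\beta_i^m(t)\le x$ holds if and only if

$$[s-T]^+-\sum_{j\in N_i\setminus J}(\sigma_j^{m-1}+r_js)\le\psi_i^J(x)\quad\text{for all }J\subseteq N_i\text{ and all }s\le t.$$

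As $\psi_i^J\ge0$, we may replace $[s-T]^+$ by $s-T$. The left-hand side is then non-decreasing in $s$, so only $s=t$ matters. Taking the most restrictive $J$ gives

$$t\le T+x+\sum_{j\ne i}\min\big(\phi_{i,j}(x),\ \sigma_j^{m-1}+r_jt\big),$$

which means $t\le t_i(x;\sigma^{m-1})$.

The vectors $\sigma^m$ are non-increasing. To see that they become finite, list the flows by non-increasing $Q_j/r_j$. Let $S$ be the set of flows listed before $i$, let $r_S$ be their total rate, and suppose that $\sigma_j^{m-1}<\infty$ on $S$. For $j\notin S$ we have $Q_j/Q_i\le r_j/r_i$. Hence

$$(1-r_S)\,t_i(x;\sigma^{m-1})\le \text{const}+x\sum_{j\notin S}\frac{Q_j}{Q_i}\le\text{const}+x\,\frac{\rho-r_S}{r_i},$$

and $\sigma_i^m<\infty$. By induction, $\sigma^m$ is finite for $m\ge n-1$.

Let $\sigma=\lim_m\sigma^m$. By (3),

$$0\le t_i(x;\sigma^m)-t_i(x;\sigma)\le\frac{\|\sigma^m-\sigma\|_1}{1-\rho}$$

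uniformly in $x$. We can thus pass to the limit, with $t_i=t_i(\cdot\,;\sigma)$. ∎

### A.2 Proof of Theorem 1

Fix a busy period. Extend its sequence of visits in both directions with visits of zero duration to empty queues. Call $nk$ consecutive visits a *$k$-window*, and let $\mu_k$ be the largest duration of a $k$-window. The busy period is finite, so $\delta=\sup_k[\mu_k-M_k]^+$ is finite.

Consider a $k$-window and a flow $j$. Take the last visit to $j$ before the window that left the queue empty. Let $p\ge0$ be the number of visits to $j$ between that visit and the window.

All data sent in these $p$ visits, and in the $k$ visits to $j$ inside the window, arrived within one $(k+p)$-window. This data is therefore at most $\alpha_j(M_{k+p}+\delta)$. By (D2), the $p$ visits sent at least $pQ_j-l_j$. Using also (D1) and (6), the data of flow $j$ sent in the window is at most

$$l_j+\min\big(kQ_j,\ \alpha_j(M_{k+p}+\delta)-pQ_j\big)\le I_j(k+p)-pQ_j+r_j\delta\le I_j(k)+r_j\delta.$$

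By the aggregate strict service curve, the window lasts at most

$$T+\sum_jI_j(k)+\rho\delta=M_k+\rho\delta.$$

Hence $\delta\le\rho\delta$, so $\delta=0$. This proves the first statement.

Now let flow $i$ be backlogged in $(s,t]$ and receive service $x$ in this interval. Let $p$ be the number of visits to $i$ between the first and the last transmission of other flows in $(s,t]$, with $p=0$ if there is no such transmission. These $p$ visits lie inside $(s,t]$ and leave queue $i$ non-empty. By (D2), $x\ge pQ_i-l_i$, so $p+1\le k_i(x)$.

All transmissions of other flows in $(s,t]$ lie in one $(p+1)$-window. Therefore

$$\beta(t-s)\le x+\sum_{j\ne i}I_j(k_i(x))=\hat\psi_i(x),$$

that is, $x\ge\hat\beta_i(t-s)$. ∎

### A.3 Proof of Theorem 2

The time function of $\hat\beta_i$ is $T+\hat\psi_i$. It therefore suffices to prove $T+\hat\psi_i(x)\le t_i(x)+L/(1-\rho)$ for every $x$.

Put $k=k_i(x)$, $t=t_i(x)$ and $\tau=\min_{j\ne i}t_j(0)$. For $j\ne i$ we have $\sigma_j\ge b_j+r_j\tau$. Hence, by (7),

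$$T+x+\sum_{j\ne i}\min\big(kQ_j,\alpha_j(t+\tau)\big)\le t.\tag{9}$$

For flow $i$, we have $kQ_i\le x+Q_i+l_i$ and, by (7), $\alpha_i(t)\le x+\sigma_i$. Thus

$$\min\big(kQ_i,\alpha_i(t+\tau)\big)\le x+\min(Q_i+l_i,\ \sigma_i+r_i\tau)\le x+\tau.$$

The last step keeps only the term of flow $i$ in equation (7) for a flow $j\ne i$ with $t_j(0)=\tau$.

Adding this inequality to (9) gives $F_k(t+\tau)\le t+\tau+L$. By (3), $M_k\le t+\tau+L/(1-\rho)$. Using (9) once more,

$$T+\hat\psi_i(x)\le t+L+\frac{\rho L}{1-\rho}=t+\frac L{1-\rho}.\qquad∎$$

### A.4 Proof of Theorem 3

Theorem 1 gives $W_i\le\hat D_i$. Next, let $u\ge0$, $x=\alpha_i(u)$ and $k=k_i(x)$. Then $u\ge u_k$, so $M_k\le u+G_i$. Also $x\le\min(kQ_i,\alpha_i(u+G_i))$. If $G_i$ is finite, it follows that

$$T+\hat\psi_i(x)\le F_k(u+G_i)\le u+G_i.$$

Hence $\hat D_i\le G_i$. It remains to bound $G_i$. Let $u_k^\circ=[(k-1)Q_i-b_i]^+/r_i$. We show that, for every $k\ge1$,

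$$(1-\rho)(M_k-u_k^\circ)\le W_i+L.\tag{10}$$

**Step 1: The greedy trajectory.** Take an integer $N$ large enough that $\eta_j=Q_j/N\le l_j$ for all $j$. Flow $j$ sends packets of size $\eta_j$, the $m$-th one at time $[m\eta_j-b_j]^+/r_j$. This respects $\alpha_j$, and the data arrived in $[0,t]$ lies between $\alpha_j(t)-\eta_j$ and $\alpha_j(t)$.

The server outputs nothing until time $T$. It then works at rate 1 whenever data is present. The first visit is to the queue that follows $i$, and the initial bursts are already present at this visit. Every visit to a queue $j$ either leaves it empty or sends exactly $Q_j$, and no visit sends more.

*Round $v$* consists of the $n$ visits that end with the $v$-th visit to $i$. Let $X_j(v)$ be the data of flow $j$ sent in the first $v$ rounds, and let

$$s_v=\frac{[X_i(v-1)-b_i]^+}{r_i}.$$

Then $s_1=0$ and $s_v\le u_v^\circ$. Round $v$ does not start before $s_v$, because $X_i(v-1)$ data must have arrived by then.

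**Step 2: One delayed packet per round.** Consider the first packet that takes the cumulative input of flow $i$ above $\alpha_i(s_v)=\max(b_i,X_i(v-1))$. It arrives by time $s_v+\eta_i/r_i$. It is not sent in the first $v-1$ rounds, so it leaves after the visits to the other flows in round $v$. Therefore

$$T+\alpha_i(s_v)+\sum_{j\ne i}X_j(v)\le s_v+\frac{\eta_i}{r_i}+W_i.\tag{11}$$

**Step 3: Choosing the round.** Let $C=M_k/k$ and $q_j=\min(Q_j,\ b_j/k+r_jC)$. By the definition of $M_k$,

$$\sum_jq_j=C-\frac{T+L}k.$$

Choose $v\in\{1,\dots,k\}$ that maximizes $vC-s_v$, and let $\delta$ be the maximum. Then $\delta\ge C>0$ and $\delta\ge M_k-u_k^\circ$. For every $w\le k$ and every flow $j$,

$$\alpha_j(s_w)\ge b_j+r_j(wC-\delta)\ge wq_j-r_j\delta.\tag{12}$$

Let $j\ne i$. If none of the first $v$ visits to $j$ leaves its queue empty, then $X_j(v)=vQ_j$. Otherwise, let $w$ be the last one that does. Then

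$$X_j(v)\ge\alpha_j(s_w)-\eta_j+(v-w)Q_j.$$

In both cases, (12) and $Q_j\ge q_j$ give $X_j(v)\ge vq_j-r_j\delta-\eta_j$.

Insert these bounds, and (12) for flow $i$, into (11). Since $T+v\sum_jq_j\ge vC-L$ and $s_v=vC-\delta$, we obtain

$$(1-\rho)\,\delta\le W_i+L+\frac{\eta_i}{r_i}+\sum_{j\ne i}\eta_j.$$

As $\delta\ge M_k-u_k^\circ$, letting $N\to\infty$ proves (10).

**Step 4: Conclusion.** Let $G^\circ=\sup_k\{M_k-u_k^\circ\}$, so that $G^\circ\le(W_i+L)/(1-\rho)$. As $u_k\ge u_k^\circ-l_i/r_i$, we have $G_i\le G^\circ+l_i/r_i$.

For $k\ge2$ we also have $u_k\ge u_{k-1}^\circ$ and $M_k\le M_{k-1}+M_1$. Since $M_1\le G^\circ$, this gives $G_i\le2G^\circ$. Finally, $L\le W_i$: let every flow send one packet of maximum size at time 0, and let queue $i$ be visited last. The two bounds on $G_i$ together give $G_i\le\overline W_i/(1-\rho)$. ∎

### A.5 Proof of Theorem 4

We first show that a burst placed just before the flow of interest in the cycle is hardly amplified.

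**Lemma 3.** *Let $T=0$ and $\rho\le1/2$. Let the cyclic order be $1,\dots,n$, and let all quanta be at least $2B$. Then*

$$W_1\le b_n+3(B-b_n)+2B(r_1+r_n).$$

*Proof.* A busy period lasts at most $2B$ and contains at most $2B$ data, so every visit empties its queue. Consider a packet of flow 1 that arrives at time $a$ and leaves at time $e\le2B$, in a busy period that starts at time 0. It leaves during the current or the next visit to queue 1. Hence there is $s\in[a,e]$ such that only flows $2,\dots,n-1$ are served in $(a,s]$, and only flows $n$ and $1$ in $(s,e]$.

Let $w$ be the data of flow $n$, and $y$ the data of all other flows, sent in $[0,s]$. Then $s\le w+y$ and $y\le B-b_n+s/2$. It follows that

$$s-a\le y\le2(B-b_n)+w.$$

Also, $e-s\le\alpha_n(e)-w+\alpha_1(e)$. Adding the two inequalities proves the lemma. ∎

For small $\eta>0$, take three flows with quanta 3 and maximum packet sizes at most $\eta$:

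- flow 1, with $(b,r)=(\eta,\eta)$;
- a steady flow, with $(b,r)=(\eta,\rho-2\eta)$;
- a bursty flow, with $(b,r)=(1,\eta)$.

In the order (1, steady, bursty), Lemma 3 gives $W_1\le1+O(\eta)$.

In the order (1, bursty, steady), use the greedy trajectory of Appendix A.4. The first two visits empty the bursty queue and then the steady queue. For large $N$, they end at a time $t$ with $t\ge1+(\rho-2\eta)t$. The first packet of flow 1 waits until then, so $W_1\ge1/(1-\rho+2\eta)$. Letting $\eta\to0$ proves the theorem. ∎

### A.6 Proof of Theorem 5

We prove that $D_i^{\rm it}\le\theta_iG_i$ for every positive vector $\theta$ such that

$$(\theta_j-1)(1-\rho+r_j)\ge\sum_{j'\ne j}r_{j'}\theta_{j'}\quad\text{for all }j.\tag{13}$$

Such a vector has $\theta_j\ge1$. If $\rho<1/2$, then (13) holds with $\theta_j=(1-\rho)/(1-2\rho)$. If $\Lambda<1$, it holds with $\theta_j=1/((1-\Lambda)(1-\rho+2r_j))$, because it then reduces to $1\ge1-\rho+r_j$. Both items thus follow from Theorem 3.

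The difficulty is that the output burst of an interfering flow need not be comparable with the delay of flow $i$. We isolate a set of flows for which it is, and bound the other flows by their quanta.

**Step 1: Light flows.** Write $G=G_i$, so that $G\ge M_1$, and define

$$P=\sup_{p\ge1}\frac{M_{p+1}-G}p.$$

By Lemma 1, $P\le G$. Call flow $j$ *light* if $Q_j/r_j\ge P$. Call a pair $(k,u)$, with $k\ge1$ and $u\ge0$, *admissible* if

$$\max(M_k,\ kP)\le u+G.$$

We claim that $(k,u)$ is admissible if **(a)** $u\ge(k-1)P$, or **(b)** $u\ge u_k$.

Case (a) follows from $M_k\le G+(k-1)P$ and $P\le G$.

In case (b), $M_k\le u_k+G$ by the definition of $G$. Fix $p\ge1$ and let $y=(M_{p+1}-G)/p$, so that $y\le G$. We must show $ky\le u_k+G$.

- If $p+1\ge k$, then $(p+1)y\le M_{p+1}$. By Lemma 1, $ky\le M_k\le u_k+G$.
- If $p+1<k$, then $y\le u_{p+1}/p\le u_k/(k-1)$, because $u_{p+1}/p$ is non-decreasing in $p$. Hence $ky\le u_k+y\le u_k+G$.

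**Step 2: Bounding the time functions.** Let $\lambda\ge1$ be the smallest number such that

$$\sigma_j\le b_j+l_j+\lambda\theta_jr_jG\quad\text{for all light }j.\tag{14}$$

It exists because $\sigma$ is finite. Let $j$ be a flow, $x\ge0$ and $k=k_j(x)$. Let $u$ be such that $(k,u)$ is admissible and $x\le\alpha_j(u)$. We claim that

$$t_j(x)-u\le\big(1+\lambda(\theta_j-1)\big)G.\tag{15}$$

Put $y=t_j(x)-u$. We may assume $y>G$. For every $j'\ne j$,

$$\min\big(kQ_{j'}+l_{j'},\ \sigma_{j'}+r_{j'}(u+y)\big)\le l_{j'}+\min\big(kQ_{j'},\alpha_{j'}(u+G)\big)+r_{j'}\big(\lambda\theta_{j'}G+y-G\big).$$

If $j'$ is light, this follows from (14). If it is not, then $kQ_{j'}<r_{j'}kP\le\alpha_{j'}(u+G)$, so the minimum on the right equals $kQ_{j'}$ and the inequality again holds.

Insert these inequalities into (7), and use $x\le\min(kQ_j,\alpha_j(u+G))$:

$$u+y\le F_k(u+G)+\lambda G\sum_{j'\ne j}r_{j'}\theta_{j'}+(\rho-r_j)(y-G).$$

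By admissibility, $F_k(u+G)\le u+G$. Hence

$$(1-\rho+r_j)(y-G)\le\lambda G\sum_{j'\ne j}r_{j'}\theta_{j'},$$

and (13) gives (15).

**Step 3: Showing that $\lambda=1$.** Let $j$ be light and $x\ge0$. Take $u=(x+l_j)/r_j$. Then $x\le\alpha_j(u)$ and $u\ge(k_j(x)-1)Q_j/r_j$, so case (a) applies. By (15),

$$r_jt_j(x)-x\le l_j+r_j\big(\lambda\theta_j-(\lambda-1)\big)G.$$

Take the supremum over $x$ and use (7). If $\lambda>1$, every inequality in (14) is strict, which contradicts the minimality of $\lambda$. Thus $\lambda=1$.

**Step 4: The delay bound.** Let $u\ge0$, $x=\alpha_i(u)$ and $k=k_i(x)$. Then $u\ge u_k$, so case (b) applies. By (15), $t_i(\alpha_i(u))-u\le\theta_iG$. By (1), $D_i^{\rm it}\le\theta_iG$. ∎

### A.7 Proof of Theorem 6

Write $\tau_j=t_j(0)$. By (1), $D_i^{\rm it}\ge\tau_i$. Let $Q_{\min}$ and $r_{\min}$ be the smallest quantum and the smallest rate, and suppose that

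$$\tau_i<r_{\min}(Q_{\min}-B)/2.\tag{16}$$

Then $\tau_i<Q_{\min}$, so (8) gives $r_j\tau_j\le\tau_i$ for $j\ne i$. Thus $\tau_j\le\tau_i/r_{\min}$ for all $j$, and

$$b_{j'}+r_{j'}(\tau_{j'}+\tau_j)\le B+2\tau_i/r_{\min}<Q_{\min}\quad\text{for all }j,j'.$$

Hence, for every flow, each minimum in (8) is attained by its second argument. With $R=\sum_jr_j\tau_j$, inequality (8) becomes

$$(1-\rho+2r_j)\,\tau_j\ge B-b_j+R\quad\text{for all }j.\tag{17}$$

Multiply by $w_j=r_j/(1-\rho+2r_j)$ and sum over $j$:

$$(1-\Lambda)R\ge\sum_jw_j(B-b_j)>0.\tag{18}$$

*Item 2.* If $\Lambda\ge1$, then (18) is impossible. So (16) fails, and $D_i^{\rm it}\ge r_{\min}(Q_{\min}-B)/2$. This tends to infinity, whereas $W_i\le B/(1-\rho)$ for all quanta.

*Item 1.* Take $n$ flows in the order $1,\dots,n$. Let $r_j=\rho/n$ for all $j$, $b_n=1$, and $b_j=1/n^2$ for $j<n$. The maximum packet sizes $l_j\le b_j$ are arbitrary. Here $\Lambda=\rho/(1-\rho+2\rho/n)<1$.

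If (16) holds for $i=1$, then (17) and (18) give

$$\tau_1\ge Z_n=\frac1{1-\rho+2\rho/n}\Big(1+\frac{n-1}n\cdot\frac\Lambda{1-\Lambda}\Big).$$

Choose the common quantum to be at least $2B$, and so large that the right-hand side of (16) exceeds $Z_n$. Then $D_1^{\rm it}\ge Z_n$, whether or not (16) holds.

As $n\to\infty$, we have $\Lambda\to\rho/(1-\rho)$. Hence $Z_n\to1/(1-2\rho)$ if $\rho<1/2$, and $Z_n\to\infty$ if $\rho=1/2$. By Lemma 3, $W_1\le1+O(1/n)$. ∎

### A.8 Proof of Theorem 7

Put $\omega=\sqrt{1-\rho}$, so that $1/g(\rho)=1-(1-\omega)^2$.

**Upper bound.** Let $k=k_i(b_i)$ and

$$E=b_i+\zeta(Q_{\rm tot}-Q_i)+\sum_{j\ne i}I_j(k).$$

Note that $E\le D_i^{\rm Boyer}$. For $u\ge0$ we have $0\le k_i(\alpha_i(u))-k\le\zeta+r_iu/Q_i$. By (6),

$$\hat\psi_i(\alpha_i(u))-u\le E+u\Big(\frac{r_iQ_{\rm tot}}{Q_i}-1\Big)\le E.$$

Thus $W_i\le E$. Moreover, $M_k=\sum_jI_j(k)\le l_i+r_iM_k+E$, so

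$$M_k-D_i^{\rm Boyer}\le M_k-E\le\frac{r_iE+l_i}{1-r_i}.$$

We now compare $E$ with (5), term by term. If the minimum for flow $j$ in (5) equals $\phi_{i,j}(b_i)$, it is at least $I_j(k)$. Otherwise, $I_j(k)$ exceeds it by at most $l_j+r_j(M_k-D_i^{\rm Boyer})$. Hence

$$E-D_i^{\rm Soni}\le\sum_{j\ne i}l_j+(\rho-r_i)\frac{r_iE+l_i}{1-r_i}\le L+\frac{r_i(\rho-r_i)}{1-r_i}\,E.$$

With $y=1-r_i$, the coefficient of $E$ equals $1+\omega^2-y-\omega^2/y$, which is at most $(1-\omega)^2$. Therefore $E\le g(\rho)(D_i^{\rm Soni}+L)$.

**Lower bound.** Take $(Q_1,Q_2,Q_3)=(1-\omega,\ \omega-\omega^2,\ \omega^2)$, so that $Q_{\rm tot}=1$. For small $\eta>0$ and a large integer $K$, let

$$r_1=(1-\eta)Q_1,\qquad r_2=(1-\eta)Q_2,\qquad r_3=\eta\rho,$$

$$b_1=b_2=\eta,\qquad b_3=(K+1)Q_3,$$

and let all $l_j\le\eta$. The load is $\rho$, and $r_j<Q_j$ for all $j$.

As $\eta\to0$, we have $k_1(b_1)=1$, $\zeta\to0$ and $D_1^{\rm Boyer}\to\omega$. By (5), uniformly in $K$,

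$$D_1^{\rm Soni}+L\le Q_2\,\omega+Q_3+o(1)=\frac{\omega}{g(\rho)}+o(1).\tag{19}$$

Use the greedy trajectory of Appendix A.4 with $i=1$, and let $e_K$ be the end of round $K$. Flow 3 sends $Q_3$ in each of these rounds and stays backlogged, so the server is busy throughout $[0,e_K]$. Since $r_j<Q_j/Q_{\rm tot}$, the curves $\beta_j^0$ bound the backlogs of flows 1 and 2 independently of $K$. Hence, for fixed $\eta$,

$$e_K\ge K\omega^2+(r_1+r_2)\,e_K-O(1).$$

The time spent on flows 2 and 3 in these $K$ rounds is at least $(1-r_1)e_K-b_1$. In some round, the consecutive visits to queues 2 and 3 therefore last at least

$$V=\frac{(1-r_1)\,\omega^2}{1-r_1-r_2}-O(1/K).$$

A packet of flow 1 arrives within $\eta/r_1$ after these visits begin, and it cannot leave before they end. So $W_1\ge V-\eta/r_1$. This tends to $\omega$ when we let $K\to\infty$ and then $\eta\to0$. Comparing with (19) completes the proof. ∎
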